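\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\Cfb}{C^{\mathrm{fb}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Input Constraints That Cost No Capacity With Feedback, and a Constrained Channel That Needs Infinite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete memoryless channels (DMCs) with noiseless feedback whose inputs must label a path in an irreducible, aperiodic graph. For binary inputs, we determine which such constraints can leave the Shannon capacity unchanged. The feedback capacity equals the unconstrained capacity on some DMC of positive capacity if, and only if, it does so on every DMC whose likelihood ratios are close enough to $1$. This happens exactly when the graph has cycles with densities of $1$s on both sides of $1/2$, and a polynomial attached to the graph is constant. The roots of this polynomial extend the classical spectral nulls to the whole complex plane. Under these conditions, a finite-state input distribution is optimal on all sufficiently noisy channels. For the binary symmetric channel with a minimum or a maximum runlength, we find the exact noise threshold. We also show that, under the $(1,\infty)$-runlength limited constraint, a threshold policy achieves the feedback capacity of every binary-input DMC, and that there are four-output channels on which no finite-state input distribution does. This answers a question of Rameshwar and Kashyap (2022) in the negative.
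\end{abstract}

\section{Introduction}
\label{sec:intro}

Storage and transmission systems often restrict their inputs to the label sequences of a finite graph, in order to aid timing recovery, limit interference or shape the spectrum \cite{MRS}. It is natural to ask how much capacity such a constraint costs on a noisy channel. In this work, we take the channel to be a discrete memoryless channel (DMC) $W$ with noiseless feedback, and we ask when the cost is zero.

Write $C(W)$ for the unconstrained capacity, and $\Cfb(G,W)$ for the feedback capacity under the constraint presented by a graph $G$. Shannon's theorem \cite{Sh56} gives $\Cfb(G,W)\le C(W)$. Exact evaluations of $\Cfb(G,W)$ have proceeded one runlength limited (RLL) constraint and one channel at a time. The $(1,\infty)$-RLL constraint was solved on the binary erasure channel (BEC) in \cite{SabBEC} and on binary-output channels in \cite{BIBO}. The $(0,k)$- and $(1,2)$-RLL constraints were solved on the BEC in \cite{0k}.

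Rameshwar and Kashyap \cite{RK} studied the $(d,\infty)$-RLL constrained BEC by means of staggered labellings of the message interval. They asked whether input distributions of finite memory achieve the feedback capacity of every input-constrained DMC. A related question, on whether finite $Q$-graphs suffice, was raised in \cite{Single}.

Our starting point is the mechanism behind the labellings of \cite{0k,RK}. A constraint binds each message separately, whereas the rate depends only on the fraction of the posterior mass that sends each symbol. By changing which messages send a $1$, the encoder may be able to hold this fraction at its unconstrained optimum forever. We determine when this can be done. For an irreducible, aperiodic binary constraint, we prove that
\[
\Cfb(G,W)=C(W)
\]
holds for all DMCs with likelihood ratios close enough to $1$, provided that $G$ is \emph{balanced} and has no \emph{nulls}. If either condition fails, equality holds for no DMC of positive capacity.

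Balance means that some cycle has a majority of $1$s and another has a majority of $0$s. Nulls on the unit circle are the spectral nulls of \cite{MS,KS}. We find that nulls anywhere else in the complex plane obstruct equality too. The noise level required need not be high: if runs of equal bits are limited to length $8$, the constraint costs nothing on any binary symmetric channel (BSC) with crossover probability between $0.002$ and $1/2$.

The optimal inputs that we construct are finite-state, so the question of \cite{RK} has a positive answer for these constraints at high noise. We then show that in general the answer is negative. Under the $(1,\infty)$-RLL constraint, it is enough to split one output of a BSC into three outputs with slightly different likelihood ratios.

Several of our tools are borrowed. We use the eigenvector test for controllability \cite{Hautus}, pole placement \cite{Wonham}, the dynamic program of \cite{Trapdoor,SabBEC,BIBO}, and the rank bound for functions of Markov chains \cite{Gilbert}. Our runlength scheme is posterior matching \cite{Horstein,SF} with a cyclic shift; random shifts were used for another purpose in \cite{LEG}. The use of feedback to shape the output of an unconstrained channel was studied in \cite{BT}.

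Section \ref{sec:notation} sets up the problem, and Section \ref{sec:main} states the results. Sections \ref{sec:ach} and \ref{sec:conv} prove the two halves of the characterization. Section \ref{sec:rll} treats runlength constraints, Section \ref{sec:inf} treats finite memory, and Section \ref{sec:conclusion} lists some questions that remain.

\section{Notation and Preliminaries}
\label{sec:notation}

\subsection{Notation}
We write $X^n=(X_1,\ldots,X_n)$, $\bar\alpha=1-\alpha$ and $\alpha^+=\max\{\alpha,0\}$. Also, $\logit\alpha=\ln(\alpha/\bar\alpha)$, and $h_b$ is the binary entropy function. Rates are in bits.

A DMC is a stochastic matrix $W(y|x)$ on finite alphabets $\mathcal X,\mathcal Y$. Its rows are denoted $W_x$, and we assume that it has no zero column. It has \emph{full rank} if its rows are linearly independent. For an input distribution $P$ of full support, we put
\[
Q=PW,\qquad L_y(x)=W(y|x)/Q(y).
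\]
If such a $P$ achieves capacity, then $D(W_x\|Q)=C(W)$ for all $x$. A binary-input DMC with $C(W)>0$ has full rank, and its capacity-achieving distribution has full support.

We call $W$ \emph{$\eta$-noisy} if $W(y|x)\le(1+\eta)W(y|x')$ for all $x,x',y$. This implies $|L_y(x)-1|\le\eta$. A BEC of positive capacity is not $\eta$-noisy for any $\eta$.

\subsection{Problem Definition}
A \emph{constraint} is a finite directed graph $G$ with state set $\mathcal S$ and edge set $\mathcal E$. An edge $e$ has an initial state $\sigma(e)$, a terminal state $\tau(e)$ and a label $\ell(e)\in\mathcal X$. Edges leaving the same state have distinct labels.

Throughout, $G$ is \emph{primitive}, i.e., irreducible and aperiodic. Equivalently, there is a length $n_0$ such that any two states are joined by a path with exactly $n_0$ edges.

A feedback code chooses $X_t$ as a function of the message and $Y^{t-1}$. Whatever the outputs are, $X^n$ must label a path from a fixed initial state. The feedback capacity $\Cfb(G,W)$ is the supremum of the rates achievable with vanishing average error probability.

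\subsection{Policies}
\begin{definition}
A \emph{policy} is a joint law of a path $E_1,E_2,\ldots$ in $G$ and of outputs $Y_1,Y_2,\ldots$, of finite or infinite length, such that
\[
\Pr(Y_t=y\mid E^t,Y^{t-1})=W(y|X_t),\qquad X_t:=\ell(E_t).
\]
We put $S_t=\tau(E_t)$. The initial state $S_0=\sigma(E_1)$ may have any law. The \emph{rate} of an infinite policy is $\limsup_n\frac1n\sum_{t\le n}I(X_t;Y_t|Y^{t-1})$.
\end{definition}

The restriction of a policy to a window of consecutive times is again a policy.

\begin{definition}
A policy is \emph{finite-state} if it is generated by a memory $U_t$ with finitely many values, as follows. The edge $E_t$ is drawn given $U_{t-1}$, and $U_t$ is drawn given $(U_{t-1},E_t,Y_t)$, both by time-invariant kernels.
\end{definition}

This covers the input distributions $P(x|s,q)$ on finite $Q$-graphs used in \cite{Single,RK}. It also covers those that depend on boundedly many past inputs and outputs.

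The following formula is standard (cf.\ \cite{Trapdoor}).

\begin{lemma}
\label{lem:formula}
Let $\Gamma_n$ be the maximum of $\sum_{t\le n}I(X_t;Y_t|Y^{t-1})$ over policies of length $n$. Then $\Cfb(G,W)=\lim_n\Gamma_n/n$.
\end{lemma}
\begin{proof}
A code defines a policy for which the sum is the mutual information between the message and $Y^n$. Fano's inequality gives $\Cfb\le\liminf\Gamma_n/n$.

Conversely, given a policy, draw in advance the edge to be used after each possible history. This gives a random code tree $T$, independent of the channel noise, such that $E_t$ is a function of $(T,Y^{t-1})$. The sum equals $I(T;Y^n)$. Now code for the memoryless channel from $T$ to $Y^n$, and join successive blocks by paths of length $n_0$ whose outputs are ignored. This shows that $\Cfb\ge\Gamma_n/(n+n_0)$.
\end{proof}

\begin{definition}
We say that $G$ \emph{imitates} $P$ over $W$ if some infinite policy satisfies $\Pr(X_t=x\mid Y^{t-1})=P(x)$ almost surely, for all $t$ and $x$.
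\end{definition}

The outputs of such a policy are i.i.d.\ with law $Q$.

\begin{lemma}
\label{lem:imitate}
Let $P$ have full support and achieve $C(W)$. If $G$ imitates $P$ over $W$, then $\Cfb(G,W)=C(W)$. The converse holds if $W$ has full rank.
\end{lemma}
\begin{proof}
Let $P_t$ be the law of $X_t$ given $Y^{t-1}$. Every policy satisfies
\[
I(X_t;Y_t|Y^{t-1})=C(W)-\E\,D(P_tW\|Q),
\]
so the first claim follows from Lemma \ref{lem:formula}.

Suppose that $\Cfb=C(W)$ and that $W$ has full rank. By Pinsker's inequality, optimal policies of length $N\to\infty$ satisfy $\frac1N\sum_t\E\|P_t-P\|_1\to0$. For each $n$, they therefore contain windows of length $n$ on which $\sum_t\E\|P_t-P\|_1\to0$. By convexity, this remains true if we condition only on outputs inside the window. A limit point of the window laws is an imitating policy of length $n$. A diagonal argument in $n$ yields an infinite one.
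\end{proof}

\subsection{Frequencies and Nulls}
Let $\Pi$ be the convex hull of the empirical label distributions of the cycles of $G$. Its interior is taken in the hyperplane $\sum_xP(x)=1$. A binary constraint is \emph{balanced} if the uniform distribution is interior to $\Pi$.

\begin{definition}
A number $\zeta\in\mathbb C$ is a \emph{null} of $G$ if there are a nonconstant $g:\mathcal X\to\mathbb C$ and a function $\phi:\mathcal S\to\mathbb C$ with
\begin{equation}
\label{eq:null}
g(\ell(e))=\phi(\sigma(e))-\zeta\,\phi(\tau(e))\quad\text{for all }e\in\mathcal E.
\end{equation}
\end{definition}

For $|\zeta|=1$, this is the coboundary condition of \cite{MS,KS}. Along a path from $s_0$ to $s_n$ with labels $x^n$, it telescopes to
\begin{equation}
\label{eq:tel}
\sum_{t=1}^n\zeta^{t-1}g(x_t)=\phi(s_0)-\zeta^n\phi(s_n).
\end{equation}

Call two states adjacent if they have outgoing edges with a common label. We say that $G$ is \emph{linked} if this relation connects $\mathcal S$ and every letter labels some edge. A primitive binary constraint other than a single loop has a state with two outgoing edges, and so it is linked.

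\section{Main Results}
\label{sec:main}

\subsection{Constraints That Cost No Capacity}

\begin{theorem}
\label{thm:main}
For a primitive binary constraint $G$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\Cfb(G,W)=C(W)$ for some DMC with $C(W)>0$.
\item There is an $\eta>0$ such that $\Cfb(G,W)=C(W)$ for every $\eta$-noisy DMC, with any finite output alphabet.
\item $G$ is balanced and has no nulls.
\end{enumerate}
When these hold, $\eta$ can be chosen so that the capacity in (b) is the rate of a finite-state policy whose number of states depends only on $G$.
\end{theorem}

We deduce this from a statement for general alphabets. Lemma \ref{lem:imitate} turns it into a statement about capacity.

\begin{theorem}
\label{thm:general}
Let $G$ be primitive and linked, and let $P$ have full support.
\begin{enumerate}[label=(\roman*)]
\item If $P$ is interior to $\Pi$ and $G$ has no nulls, then, for some $\eta>0$, $G$ imitates $P$ over every $\eta$-noisy DMC. It does so by a finite-state policy whose number of states depends only on $G$. One $\eta$ serves for all $P$ in a given compact subset of the interior of $\Pi$.
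\item Otherwise, $G$ imitates $P$ over no DMC of full rank.
\end{enumerate}
\end{theorem}

Binary nulls are easy to find. Call two paths \emph{parallel} if they have the same length, initial state and terminal state.

\begin{proposition}
\label{prop:gcd}
The nulls of a primitive, linked binary constraint are the common roots of the polynomials $\sum_t(x_t-x'_t)\zeta^{t-1}$, where $x^n$ and $x'^n$ label parallel paths. Thus, there are no nulls exactly when the greatest common divisor of these polynomials is $1$.
\end{proposition}

The proof is in the Appendix. We give four examples.
\begin{enumerate}
\item For $1\le a<b\le\infty$, let $G_{a,b}$ require all runs of $0$s and all runs of $1$s to have lengths in $[a,b]$. This is the $(a-1,b-1)$-RLL constraint after the usual precoding, in which a $1$ marks a transition. The cycles $0^{a+1}1^a$ and $0^a1^{a+1}$ show that it is balanced. The parallel words $0^{a+1}1^a0$ and $0^a1^{a+1}0$ differ in one position, and $0$ is never a null of a linked graph. So (c) holds.
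\item Without precoding, the $(d,k)$-RLL constraints with $1\le d<k\le\infty$ are not balanced. They cost capacity on every DMC with $C(W)>0$.
\item Concatenations of $0$ and $11$ form a balanced constraint with a spectral null at $-1$. It also costs capacity on every such DMC.
\item Concatenations of $0$ and $1101$ form a balanced constraint whose nulls are the roots of $1+\zeta+\zeta^3$. None of them lies on the unit circle, yet this constraint too costs capacity on every such DMC.
\end{enumerate}

\begin{remark}
Feedback is essential. Without it, the argument of Lemma \ref{lem:imitate} would produce a constrained input with $P_{X^n}W^{\otimes n}=Q^{\otimes n}$, and full rank would force $P_{X^n}=P^{\otimes n}$. So a binary constraint that forbids any word costs capacity without feedback, whenever $C(W)>0$.
\end{remark}

\begin{corollary}
Let $G$ be a primitive binary constraint satisfying (c). On the Gaussian channel $Y=\sqrt{\mathsf{snr}}\,(-1)^X+N$ with $N\sim\mathcal N(0,1)$, the feedback capacity under $G$ is within $e^{-\Omega(1/\mathsf{snr})}$ of the unconstrained binary-input capacity, as $\mathsf{snr}\to0$.
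\end{corollary}
\begin{proof}
Replace every output with $2\sqrt{\mathsf{snr}}\,|Y|>\ln(1+\eta)$ by one erasure symbol. This event has the same probability $e^{-\Omega(1/\mathsf{snr})}$ under both inputs, and the capacity drops by at most that probability. All finite quantizations of the new channel are $\eta$-noisy, and their capacities approach its capacity. Apply (b) to them.
\end{proof}

\subsection{Noise Thresholds for Runlength Constraints}

\begin{theorem}
\label{thm:rll}
Let $W$ be the BSC with crossover probability $p\in(0,\frac12)$, and let $1\le a<b\le\infty$. Then $\Cfb(G_{a,b},W)=1-h_b(p)$ holds:
\begin{enumerate}[label=(\roman*)]
\item whenever $1-2p\le\frac1a-\frac1b$;
\item for $b=\infty$, if and only if $(2p)^j+(2\bar p)^{j-a}\ge1$ for all integers $0\le j\le a$;
\item for $a=1$ and $b<\infty$, if and only if $2p\,(2\bar p)^b\ge1$.
\end{enumerate}
\end{theorem}

For instance, forbidding isolated bits ($a=2$, $b=\infty$) costs nothing exactly when $p\ge(3-\sqrt5)/4$.

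\subsection{Finite Memory Does Not Always Suffice}
The $(1,\infty)$-RLL constraint forbids the word $11$. For a policy on it, let $\delta_t=\Pr(X_t=1|Y^{t-1})$. Let $z_t$ be the probability, given $Y^t$, that the state $S_t$ permits a $1$. Thus, $z_t=\Pr(X_t=0|Y^t)$ for $t\ge1$.

\begin{theorem}
\label{thm:inf}
Consider the $(1,\infty)$-RLL constraint.
\begin{enumerate}[label=(\roman*)]
\item For every binary-input DMC, there is a $\delta^*\in[0,1]$ such that the policy $\delta_t=\min\{z_{t-1},\delta^*\}$ has rate $\Cfb$.
\item Fix $p\in(0,\frac12)$. Let $W^{(m)}$ be the DMC with outputs $0,1,2,3$ and rows
\begin{align*}
W^{(m)}_0&=\Bigl(\bar p,\ \frac p3,\ \frac p3,\ \frac p3\Bigr),\\
W^{(m)}_1&=\Bigl(p,\ \frac{\bar p\,(m-1)}{3m},\ \frac{\bar p}3,\ \frac{\bar p\,(m+1)}{3m}\Bigr).
\end{align*}
For all sufficiently large integers $m$, every finite-state policy has rate strictly below the feedback capacity of $W^{(m)}$.
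\end{enumerate}
\end{theorem}

The BEC and the binary-output cases of (i) were solved in \cite{SabBEC,BIBO}, where finite memory suffices. The channels in (ii) can be made $\eta$-noisy for any $\eta>0$. So the finite-state conclusion of Theorem \ref{thm:main} does not extend to all primitive constraints.

\section{An Optimal Feedback Policy}
\label{sec:ach}

This section proves Theorem \ref{thm:general}(i). We regard the decoder's posterior on the state as a system that the encoder controls. Each output disturbs the posterior, and the encoder must damp the disturbance without changing the law of the label.

For $f\in\mathbb R^{\mathcal E}$, let $\sigma f,\tau f\in\mathbb R^{\mathcal S}$ and $\ell f\in\mathbb R^{\mathcal X}$ be obtained by summing $f$ over the edges with a given initial state, terminal state and label, respectively. Let $\mathcal H$ be the space of vectors in $\mathbb R^{\mathcal S}$ whose entries sum to zero.

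\begin{lemma}
\label{lem:control}
Let $G$ be primitive and linked.
\begin{enumerate}[label=(\roman*)]
\item If $G$ has no nulls, there is a linear map $F:\mathcal H\to\mathbb R^{\mathcal E}$ such that $\sigma F=\mathrm{id}$, $\ell F=0$ and $\tau F$ is nilpotent.
\item If $G$ has a null, then it has one with $0<|\zeta|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $e$ and $e'$ have the same label, then $f=1_e-1_{e'}$ satisfies $\ell f=0$ and $\sigma f=1_{\sigma(e)}-1_{\sigma(e')}$. Since $G$ is linked, sums of such vectors define a linear map $J:\mathcal H\to\ker\ell$ with $\sigma J=\mathrm{id}$, which takes integer vectors to integer vectors. Put
\[
A=\tau J,\quad \mathcal K=\ker\sigma\cap\ker\ell,\quad \mathcal R=\sum_{j\ge0}A^j\tau\mathcal K.
\]
Let $\hat A$ be the map that $A$ induces on $\mathcal H/\mathcal R$. We claim that the nulls are exactly the reciprocals of the nonzero eigenvalues of $\hat A$.

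First, $0$ is not a null, because \eqref{eq:null} with $\zeta=0$ makes $\phi$ and $g$ constant on a linked graph.

Next, the nonzero complex functionals on $\mathcal H$ are given by the nonconstant functions $\phi$ on $\mathcal S$. A number $z\ne0$ is an eigenvalue of $\hat A$ exactly when some such $\phi$ vanishes on $\tau\mathcal K$ and satisfies $\phi A=z\phi$. Since $\ker\ell=J\mathcal H+\mathcal K$, this is equivalent to
\[
\langle\phi,\tau f\rangle=z\langle\phi,\sigma f\rangle\quad\text{for all }f\in\ker\ell.
\]
In other words, $\phi(\sigma(e))-z^{-1}\phi(\tau(e))$ is a function $g$ of $\ell(e)$ alone. This is \eqref{eq:null} with $\zeta=1/z$.

It remains to see that $g$ is constant if and only if $\phi$ is. If $\phi$ is constant, so is $g$. If $g$ is constant, apply \eqref{eq:tel} to paths of length $n_0$ from all states to one fixed state; this shows that $\phi$ is constant. The claim follows.

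(i) By the claim, $\hat A$ is nilpotent. The pole placement theorem \cite{Wonham} states that linear state feedback can give a controllable system any prescribed real monic characteristic polynomial of the right degree. The pair $(A|_{\mathcal R},\tau|_{\mathcal K})$ is controllable by the definition of $\mathcal R$. Hence, there is a linear $K:\mathcal H\to\mathcal K$ such that $A+\tau K$ is nilpotent on $\mathcal R$. This map induces $\hat A$ on $\mathcal H/\mathcal R$, so it is nilpotent on $\mathcal H$. Take $F=J+K$.

(ii) The subspace $\mathcal R$ is rational, so the integer vectors of $\mathcal H$ project to a full lattice in $\mathcal H/\mathcal R$. As $\hat A$ preserves this lattice, its characteristic polynomial is monic with integer coefficients. The product of its nonzero roots is therefore a nonzero integer. If there is a nonzero root at all, then one of them has $|z|\ge1$.
\end{proof}

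\begin{proof}[Proof of Theorem \ref{thm:general}(i)]
Call a probability vector $f$ on $\mathcal E$ a \emph{circulation} if $\sigma f=\tau f$. Circulations are mixtures of cycles, so $\Pi$ is their image under $\ell$. Fix a strictly positive circulation $f^0$.

For small $\epsilon>0$, the point $(P-\epsilon\,\ell f^0)/\bar\epsilon$ lies in $\Pi$. Hence, there is a circulation $f^*$ with $\ell f^*=P$ whose entries are all at least $c:=\epsilon\min_ef^0(e)$. The same $c$ works for all $P$ in a compact subset of the interior of $\Pi$. Put $\mu^*=\sigma f^*$.

Take $F$ from Lemma \ref{lem:control}, and define a polyhedral norm on $\mathcal H$ by the finite sum
\[
\|\Delta\|=\sum_{j\ge0}2^j\|(\tau F)^j\Delta\|_1.
\]
Then $\|\tau F\Delta\|\le\frac12\|\Delta\|$, and $\|\Delta\|\le\kappa\|\Delta\|_1$ for a constant $\kappa\ge1$. Choose $r>0$ such that all entries of $F\Delta$ are at most $c/2$ in absolute value when $\|\Delta\|\le r$. Define
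\[
\mathcal B=\{\mu^*+\Delta:\Delta\in\mathcal H,\ \|\Delta\|\le r\},\qquad\eta=\frac r{2\kappa}.
\]

For $\mu=\mu^*+\Delta\in\mathcal B$, the vector $f_\mu=f^*+F\Delta$ is a strictly positive probability vector with $\sigma f_\mu=\mu$ and $\ell f_\mu=P$. Suppose that the state has law $\mu$, and that in state $s$ the encoder picks an outgoing edge $e$ with probability $f_\mu(e)/\mu(s)$. Then the label has law $P$.

After the output $y$, the next state has posterior $\mu'=\tau(L_yf_\mu)$, where $L_yf_\mu$ has entries $L_y(\ell(e))f_\mu(e)$. Thus,
\[
\mu'-\mu^*=\tau F\Delta+\tau\bigl((L_y-1)f_\mu\bigr).
\]
The last term lies in $\mathcal H$, and its $1$-norm is at most $\eta$. So $\|\mu'-\mu^*\|\le r/2+\kappa\eta=r$, that is, $\mu'\in\mathcal B$. The rule can therefore be applied forever, and it imitates $P$.

To make it finite-state, let $v_1,\ldots,v_N$ be the vertices of the polytope $\mathcal B$. Their number depends only on $G$. The memory is $U_t=(S_t,j_t)$, with $j_0=1$ and $S_0\sim v_1$.

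In memory state $(s,j)$, the encoder uses the rule above with $\mu=v_j$, reaches a state $s'$, and observes $y$. Fix a convex decomposition $\tau(L_yf_{v_j})=\sum_k\alpha_kv_k$, with weights depending on $(j,y)$. The encoder selects the next index $k$ with probability proportional to $\alpha_kv_k(s')$. By Bayes' rule and induction, $S_t$ has law $v_{j_t}$ given $Y^t$ and $j_0,\ldots,j_t$. Hence, $X_{t+1}$ has law $P$ given these variables, and so also given $Y^t$ alone.
\end{proof}

\section{The Converse}
\label{sec:conv}

\begin{proof}[Proof of Theorem \ref{thm:general}(ii)]
Suppose that a policy imitates $P$ over a DMC $W$ of full rank. View $W$ as the conditional expectation operator from functions on $\mathcal Y$ to functions on $\mathcal X$. It has a real right inverse $W^\dagger$.

Given nowhere-zero functions $k_t$ on $\mathcal X$, put
\[
\tilde k_t=1+W^\dagger(k_t-1),\qquad M_n=\prod_{t=1}^n\frac{\tilde k_t(Y_t)}{k_t(X_t)}.
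\]
Since $W\tilde k_t=k_t$, the sequence $M_n$ is a martingale, and $\E[M_n|S_0]=1$. The outputs are i.i.d.\ with law $Q$, so
\begin{equation}
\label{eq:key}
\prod_{t=1}^n\E_Pk_t=\E\prod_{t=1}^n\tilde k_t(Y_t)=\E\Bigl[M_n\prod_{t=1}^nk_t(X_t)\Bigr].
\end{equation}
By Lemma \ref{lem:control}(ii), it suffices to rule out three cases.

\emph{Case 1: $P$ is not interior to $\Pi$.} A separating or supporting hyperplane gives a nonconstant real $g$ with $\E_Pg=0$ whose sum around every cycle is at most $0$. A path decomposes into cycles and fewer than $|\mathcal S|$ further edges. So $\sum_{t\le n}g(X_t)\le c$ for a constant $c$.

Take $k_t=e^{\alpha g}$, with $\alpha>0$ so small that $\tilde k_t>0$. Then $M_n>0$, and \eqref{eq:key} gives $(\E_Pe^{\alpha g})^n\le e^{\alpha c}$ for all $n$. This is impossible, since $\E_Pe^{\alpha g}>1$ by Jensen's inequality.

\emph{Case 2: there is a null with $|\zeta|=1$.} Let $g$ be as in \eqref{eq:null}, and put $\tilde g=W^\dagger g$. The variables $N_t=\tilde g(Y_t)-g(X_t)$ are martingale differences with a common variance $\nu$. By \eqref{eq:tel},
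\[
\sum_{t=1}^n\zeta^{t-1}\tilde g(Y_t)=\sum_{t=1}^n\zeta^{t-1}N_t+O(1).
\]
The terms on the left are independent, each with variance $\nu+\Var_Pg$. Comparing standard deviations gives
\[
\sqrt{n(\nu+\Var_Pg)}=\sqrt{n\nu}+O(1).
\]
This is impossible, since $\Var_Pg>0$.

\emph{Case 3: there is a null with $0<|\zeta|<1$.} For $\alpha\in\mathbb C$, take $k_t=\exp(i\operatorname{Re}(\alpha\zeta^{t-1}g))$. Then $|k_t|=1$ and $\|\tilde k_t-1\|_\infty=O(|\zeta|^t)$, so the $M_n$ are uniformly bounded. By \eqref{eq:tel},
\[
\prod_{t=1}^nk_t(X_t)=e^{i\operatorname{Re}(\alpha\phi(S_0))}+O(|\zeta|^n).
\]
Letting $n\to\infty$ in \eqref{eq:key}, and using $\E[M_n|S_0]=1$, we obtain
\[
\prod_{t\ge1}\E_P\,e^{i\operatorname{Re}(\alpha\zeta^{t-1}g)}=\E\,e^{i\operatorname{Re}(\alpha\phi(S_0))}.
\]
This is an identity of characteristic functions. It says that $\phi(S_0)$ has the law of $\sum_{t\ge1}\zeta^{t-1}g(\tilde X_t)$, where the $\tilde X_t$ are i.i.d.\ with law $P$.

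The support $\mathcal A$ of this law is finite, because $\mathcal S$ is finite. Splitting off the first term of the series gives $\mathcal A=g(\mathcal X)+\zeta\mathcal A$. The right side contains two distinct translates of a set of size $|\mathcal A|$, so it has more than $|\mathcal A|$ points. This is a contradiction.
\end{proof}

To pass to Theorem \ref{thm:main}, we must relate the capacity-achieving input to the uniform one.

\begin{lemma}
\label{lem:post}
Let $W$ be a binary-input DMC with $C(W)>0$, and let $P=(\bar\delta,\delta)$ achieve its capacity. Put $q_y=\delta L_y(1)$. Then $\min_yq_y<\bar\delta<\max_yq_y$.
\end{lemma}
\begin{proof}
Let $\psi(q)=\frac q\delta\ln\frac q\delta-\frac{\bar q}{\bar\delta}\ln\frac{\bar q}{\bar\delta}$. The equality $D(W_1\|Q)=D(W_0\|Q)$ reads $\E_Q\psi(q_Y)=0=\psi(\delta)$. Here $q_Y$ is nonconstant and has mean $\delta$. Now,
\[
\psi''(q)=\frac{\bar\delta-q}{\delta\bar\delta q\bar q},
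\]
so $\psi$ is strictly convex on $[0,\bar\delta]$ and strictly concave on $[\bar\delta,1]$. By Jensen's inequality, $q_Y$ cannot be confined to either interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $G$ is a single loop, all three statements are false. So assume that $G$ is linked. Clearly, (b) implies (a).

Assume (c), and let $W$ be $\eta$-noisy. If $C(W)=0$, take $\delta=\frac12$. Otherwise, $|q_y-\delta|\le\eta$ for all $y$, and Lemma \ref{lem:post} gives $|1-2\delta|\le\eta$. For small $\eta$, the optimal inputs of all these channels thus lie in one compact subset of the interior of $\Pi$. Theorem \ref{thm:general}(i) and Lemma \ref{lem:imitate} give (b), with a finite-state policy.

Assume (a). By Lemma \ref{lem:imitate}, $G$ imitates the optimal $P=(\bar\delta,\delta)$. By Theorem \ref{thm:general}(ii), $G$ has no nulls and $P$ is interior to $\Pi$.

Suppose that $G$ is not balanced; say, no cycle has a majority of $1$s. Then $\delta<\frac12$. By Lemma \ref{lem:post}, some $y$ has $q_y>\bar\delta$. For this $y$,
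\[
L_y(1)>1,\qquad L_y(0)L_y(1)=\frac{q_y\bar q_y}{\delta\bar\delta}<1.
\]
Since the outputs are i.i.d.,
\[
1=\frac{\Pr(Y_1=\cdots=Y_n=y)}{Q(y)^n}\le\max_{x^n}\prod_{t=1}^nL_y(x_t),
\]
where $x^n$ ranges over the labels of paths. Each such word has at most $n/2+O(1)$ ones, so the right side tends to $0$. This contradiction proves (c).
\end{proof}

\section{A Labelling Scheme for Runlength Constraints}
\label{sec:rll}

We now prove Theorem \ref{thm:rll}. By Lemma \ref{lem:imitate}, we must decide when the uniform distribution can be imitated. Put $\theta=1-2p$, $u=1+\theta$ and $v=1-\theta$. Then $L_y(x)$ equals $u$ if $x=y$, and $v$ otherwise.

\subsection{Achievability}
Label each interval $[i,i+1)$, $i\in\mathbb Z$, by $i\bmod2$. The encoder holds a point $\Theta_t$, with $\Theta_1$ uniform on $[0,2)$, and sends its label. It then sets $\Theta_{t+1}=T_{Y_t}(\Theta_t)$, where, for $0\le r<1$,
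\[
T_y(i+r)=\begin{cases}i+\omega+ur,&i\equiv y\pmod2,\\ i+\omega+\theta+vr,&\text{otherwise}.\end{cases}
\]
The shift $\omega\in[0,v]$ is a parameter.

The map $T_y$ is continuous and strictly increasing, and it commutes with translation by $2$. Its slope on an interval labelled $x$ is $L_y(x)$. It therefore carries the posterior of a uniform point modulo $2$ back to the uniform law. By induction, $X_t$ is uniform given $Y^{t-1}$.

Each step advances the point by an amount in $[\omega,\omega+\theta]\subseteq[0,1]$. No interval is skipped, so the runs of the input are the visits to the unit intervals. We check their lengths below. The first run may be too short. To deal with this, discard the first $b$ symbols, or the first $a$ if $b=\infty$. After that, the past inputs determine the state of $G_{a,b}$, and we have a policy.

(i) Take $\omega=1/b$. Every step lies in $[1/b,1/a]$, so every visit after the first lasts between $a$ and $b$ steps. The first lasts at most $b$.

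(ii) Take $\omega=0$. Follow the left endpoint of an interval from time $t$. Its offset starts at $0$ and evolves by $r\mapsto ur$ or $r\mapsto\theta+vr$, as long as $r\le1$. Both maps are increasing, and the second is the larger exactly when $r<\frac12$. So, for $a$ steps, the offset is at most
\begin{equation}
\label{eq:offset}
\max_{0\le j\le a}(1-v^j)\,u^{a-j},
\end{equation}
provided that this number is at most $1$. That is precisely the stated condition. A point that enters the interval at time $t+1$ stays strictly behind the orbit of the endpoint. It is therefore still inside at time $t+a$.

(iii) Take $\omega=v$. A flipped output ends the current visit, since $\omega+\theta=1$. An unflipped output maps the offset $r$ to $v+ur$. After $b$ of these, the offset is at least $v(u^b-1)/\theta$, which is at least $1$ when $vu^b\ge1$.

\subsection{Necessity}
Consider any imitating policy and a fixed output sequence.

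(ii) Let $\mathcal D_t$ be the event that $X_t=1$ and $X_i=0$ for some $i<t$. Put $r_t=2\Pr(\mathcal D_t|y^{t-1})$, so that $r_1=0$ and $r_t\le1$. For $t\le a$, the event $\mathcal D_t$ forces $X_{t+1}=1$. Hence, $\mathcal D_{t+1}$ contains the disjoint events $\mathcal D_t$ and $\{X_t=0,X_{t+1}=1\}$.

If $y_t=1$, this gives $r_{t+1}\ge ur_t$. If $y_t=0$, the second event has probability at least $\frac12-p$ given $y^t$, so $r_{t+1}\ge vr_t+\theta$. The output sequences $0^j1^{a-j}$ now show that \eqref{eq:offset} is at most $1$.

(iii) Let all outputs be $1$, and put $w_t=2\Pr(X^t=1^t|y^{t-1})$. Then $w_1=1$. Also, $w_{t+1}\ge uw_t-1$, because $\Pr(X_{t+1}=0|y^t)=\frac12$. The constraint forces $w_{b+1}=0$. So $u^b\le(u^b-1)/\theta$, that is, $vu^b\ge1$. \hfill$\square$

\section{A Channel That Needs Infinite Memory}
\label{sec:inf}

This section proves Theorem \ref{thm:inf}. We first show that the optimal rule is essentially unique. We then show that no finite-state policy can produce its output process.

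\subsection{The Threshold Policy}
We may assume that $W_0\ne W_1$. Let $I(\delta)$ be the mutual information for the input law $(\bar\delta,\delta)$; it is strictly concave. Put
\[
Q_\delta=\bar\delta W_0+\delta W_1,\qquad B(\delta,y)=\bar\delta\,W_0(y)/Q_\delta(y).
\]
Every policy satisfies $\delta_t\le z_{t-1}$, $z_t=B(\delta_t,Y_t)$ and $I(X_t;Y_t|Y^{t-1})=\E I(\delta_t)$. Conversely, every choice of $\delta_t\in[0,z_{t-1}]$ as a function of $Y^{t-1}$ comes from a policy.

For a continuous function $V$ on $[0,1]$, let
\[
\Psi_V(\delta)=\sum_yQ_\delta(y)V(B(\delta,y)),
\]
omitting terms with $Q_\delta(y)=0$. If $V$ is concave, so is $\Psi_V$, being a sum of perspectives.

\begin{lemma}
\label{lem:bellman}
There are a number $\rho$ and a continuous, concave, nondecreasing $V$ such that
\[
\rho+V(z)=\max_{0\le\delta\le z}\,[I(\delta)+\Psi_V(\delta)],\qquad z\in[0,1].
\]
\end{lemma}
\begin{proof}
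For $0<\beta<1$, the operator $V\mapsto\max_{\delta\le z}[I+\beta\Psi_V]$ is a contraction that preserves this class of functions. Its fixed point satisfies $0\le(1-\beta)V_\beta\le1$.

Since $\Psi_{V_\beta}(\delta)\le V_\beta(1)=\Psi_{V_\beta}(0)$, we have $V_\beta(z)-V_\beta(0)\le\max_{\delta\le z}I(\delta)$. By concavity, the same bound holds for every increment over an interval of length $z$. So the functions $V_\beta-V_\beta(0)$ are bounded and equicontinuous. Along a sequence $\beta\to1$, they converge uniformly to some $V$, and $(1-\beta)V_\beta(0)$ converges to some $\rho$. The limits satisfy the equation.
\end{proof}

The function $\Phi=I+\Psi_V$ is strictly concave. Let $\delta^*$ be its maximizer, and for $\delta\le z$ put
\[
\gamma(z,\delta)=\Phi(\min\{z,\delta^*\})-\Phi(\delta).
\]
This function is continuous and nonnegative, and it vanishes only at $\delta=\min\{z,\delta^*\}$. By Lemma \ref{lem:bellman} and telescoping, every policy satisfies
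\begin{equation}
\label{eq:gap}
\sum_{t=1}^n\E I(\delta_t)=n\rho-\sum_{t=1}^n\E\gamma(z_{t-1},\delta_t)+O(1),
\end{equation}
with an error of at most $V(1)-V(0)$. By Lemma \ref{lem:formula}, $\Cfb=\rho$, and the threshold policy attains it. This proves (i).

The concave function $\Psi_V$ is largest at $0$, so it is nonincreasing. Hence, $I=\Phi-\Psi_V$ is increasing on $[0,\delta^*]$, and
\begin{equation}
\label{eq:Istar}
\Cfb\le I(\delta^*).
\end{equation}

\subsection{Locating the Threshold}
From now on, the channels have positive entries. Put $\lambda_y=\ln(W_1(y)/W_0(y))$, so that $\logit B(\delta,y)=-\logit\delta-\lambda_y$. Under a threshold policy whose threshold has logit $\xi$, the quantity $u_t=\xi-\logit\delta_t\ge0$ obeys
\begin{equation}
\label{eq:lindley}
u_{t+1}=(c_{Y_t}-u_t)^+,\qquad c_y=2\xi+\lambda_y.
\end{equation}
This recursion also occurs in queueing theory \cite{Vlasiou}.

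Consider the BSC first. Put $\lambda=\ln(\bar p/p)$, and let $I_0(\xi)$ be its mutual information when $\logit\delta=\xi$. The function $I_0$ is smooth and even, with $I_0'>0$ on the negative axis.

Take $\xi=-\lambda/2+\epsilon$ for a small $\epsilon>0$, and start from $u_1=0$. Then $c_0<0$ and $c_1=2\epsilon$. So $u_t$ moves from $0$ to $2\epsilon$ with probability less than $\frac12$, and then returns at once. The rate is thus at least
\[
\tfrac23I_0(-\lambda/2+\epsilon)+\tfrac13I_0(-\lambda/2-\epsilon).
\]
For small $\epsilon$, this exceeds $I_0(\lambda/2)$. Hence, so does the constrained feedback capacity of the BSC.

Now consider $W^{(m)}$, and let $\xi=\logit\delta^*$ for this channel. Merging the outputs $1,2,3$ gives the BSC, so the feedback capacity of $W^{(m)}$ is at least that of the BSC. Its mutual information function tends uniformly to that of the BSC as $m\to\infty$. By \eqref{eq:Istar}, there is an $\epsilon_0>0$ such that $|\xi|\le\lambda/2-\epsilon_0$ for all large $m$.

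Here $\lambda_0=-\lambda$, and $\lambda_j=\lambda+\ln\frac{m+j-2}m$ for $j=1,2,3$. Put
\[
\alpha=c_2-c_1=\ln\tfrac m{m-1},\qquad\beta=c_3-c_2=\ln\tfrac{m+1}m,
\]
and $s=\alpha+\beta$. For all large $m$, we then have
\begin{equation}
\label{eq:c}
c_0<0<s<c_1.
\end{equation}
Fix such an $m$. The ratio $\alpha/\beta$ is irrational, since $m^{i+j}=(m-1)^i(m+1)^j$ has no solution in positive integers $i,j$.

\subsection{Finite Memory Forces Finite Rank}
For a word $w$ over $\{0,1,2,3\}$, let $\Lambda_u(w)$ be its probability under the optimal threshold policy started from $u_1=u$.

\begin{lemma}
\label{lem:rank}
If a finite-state policy with $N$ memory states has rate $\Cfb$, then the matrix $[\Lambda_0(w'w)]_{w',w}$ has rank at most $N$.
\end{lemma}
\begin{proof}
Fix $n$. By \eqref{eq:gap}, there are histories $y^t$ for which the conditional expectation of the sum of $\gamma$ over the next $n+1$ steps is arbitrarily small. Every continuation of length at most $n$ has conditional probability at least $(\min_{x,y}W^{(m)}(y|x))^n$. So $\gamma$ is arbitrarily small after every such continuation. By compactness, the policy's choice of $\delta$ is then arbitrarily close to $\min\{z,\delta^*\}$ at each of these steps.

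Since $c_0<0$, the output $0$ resets the threshold policy to $\delta^*$. Hence, along a sequence of such histories, the law of the $n$ outputs that follow $y^t0$ tends to $\Lambda_0$.

For any history, the conditional probability of $w'w$ is a sum of $N$ terms, one for each value of the memory after $w'$. Each term is a function of $w'$ times a function of $w$. All minors of order $N+1$ therefore vanish, and they still vanish in the limit. As $n$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inf}(ii)]
Let $0\le u<s$. By \eqref{eq:lindley} and \eqref{eq:c}, the output pair $12$ takes $u$ to $u+\alpha$, and the pair $32$ takes it to $(u-\beta)^+$. In both cases, the intermediate value is positive. Using $12$ when $u<\beta$ and $32$ otherwise realizes the rotation
\[
u\mapsto u+\alpha\pmod s.
\]
This rotation is irrational, so the values reachable from $0$ are dense in $[0,s]$.

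Suppose that a policy with $N$ memory states has rate $\Cfb$. If $w'$ leads from $0$ to $u$, then $\Lambda_0(w'w)=\Lambda_0(w')\Lambda_u(w)$, with $\Lambda_0(w')>0$. By Lemma \ref{lem:rank}, density and continuity, the functions $u\mapsto\Lambda_u(w)$ on $[0,s]$ span a space of dimension at most $N$. Each of them is differentiable except at finitely many points. Choosing a basis from among them, we find one finite set outside which all of them are differentiable.

Now let $u^{(n)}=-n\alpha\bmod s$, for $n\ge1$. These are distinct points of $(0,s)$. Let $w_n$ be the word of length $2n$ that rotates $u^{(n)}$ to $0$. All values before the last step are positive. So, for $u$ near $u^{(n)}$, no truncation occurs in \eqref{eq:lindley} until the last step, and the final value is $(u-u^{(n)})^+$.

It follows that $\Lambda_u(w_n)$ is smooth and positive near $u^{(n)}$, and that
\[
\Lambda_u(w_n0)=\Lambda_u(w_n)\,\Lambda_{(u-u^{(n)})^+}(0).
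\]
Since $p\ne\frac12$, the function $u\mapsto\Lambda_u(0)$ has a nonzero right derivative at $0$. Hence, $\Lambda_u(w_n0)$ is not differentiable at $u^{(n)}$. This gives infinitely many exceptional points, a contradiction.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have characterized the primitive binary constraints that, with feedback, can leave the capacity of a DMC unchanged: they are the balanced constraints without nulls. For these, Shannon's formula gives the feedback capacity of every sufficiently noisy channel, and finite-state inputs achieve it. We have also shown that finite-state inputs do not achieve the feedback capacity of every input-constrained DMC.

Periodic constraints, and nonbinary constraints that are not linked, fall outside our characterization. We have not found the exact threshold for $G_{a,b}$ when $1<a<b<\infty$. It would also be interesting to know whether every primitive binary constraint of positive noiseless capacity that violates (c) needs infinite memory on some very noisy channel.

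\appendices
\section{Proof of Proposition \ref{prop:gcd}}

If $\zeta$ is a null, subtract \eqref{eq:tel} for two parallel paths and divide by $g(1)-g(0)$. This shows that $\zeta$ is a common root.

Conversely, let $\zeta$ be a common root. Some pair of parallel paths differs in the first label, so $\zeta\ne0$. For a path $\pi$ with labels $x^n$, write $|\pi|=n$ and $Z(\pi)=\sum_tx_t\zeta^{t-1}$. Fix a state $o$, and let $\pi,\pi'$ be closed paths at $o$.

If $\zeta\ne1$, primitivity lets us fix $\pi'$ with $\zeta^{|\pi'|}\ne1$. The paths $\pi\pi'$ and $\pi'\pi$ are parallel, so
\[
Z(\pi)(1-\zeta^{|\pi'|})=Z(\pi')(1-\zeta^{|\pi|}).
\]
If $\zeta=1$, we compare $|\pi'|$ copies of $\pi$ with $|\pi|$ copies of $\pi'$, and obtain $|\pi'|Z(\pi)=|\pi|Z(\pi')$. In both cases, there is a constant $c$ such that $Z(\pi)=c\sum_{t=1}^{|\pi|}\zeta^{t-1}$ for every closed path $\pi$ at $o$.

Put $g(x)=x-c$. The sum $\sum_t\zeta^{t-1}g(x_t)$ then vanishes on all closed paths at $o$. Define $\phi(s)$ to be this sum along a path from $s$ to $o$. Prefixing a fixed path from $o$ to $s$, and using $\zeta\ne0$, shows that the choice of path does not matter. Splitting off the first edge of the path gives \eqref{eq:null}. \hfill$\square$

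\begin{thebibliography}{99}
\footnotesize

\bibitem{MRS} B.~H. Marcus, R.~M. Roth, and P.~H. Siegel, \emph{An Introduction to Coding for Constrained Systems}, lecture notes, 2001.

\bibitem{Sh56} C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, 1956.

\bibitem{SabBEC} O.~Sabag, H.~H. Permuter, and N.~Kashyap, ``The feedback capacity of the binary erasure channel with a no-consecutive-ones input constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~1, 2016.

\bibitem{BIBO} O.~Sabag, H.~H. Permuter, and N.~Kashyap, ``Feedback capacity and coding for the BIBO channel with a no-repeated-ones input constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~7, 2018.

\bibitem{0k} O.~Peled, O.~Sabag, and H.~H. Permuter, ``Feedback capacity and coding for the $(0,k)$-RLL input-constrained BEC,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, 2019.

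\bibitem{RK} V.~A. Rameshwar and N.~Kashyap, ``A feedback capacity-achieving coding scheme for the $(d,\infty)$-RLL input-constrained binary erasure channel,'' arXiv:2204.06780, 2022.

\bibitem{Single} O.~Sabag, H.~H. Permuter, and H.~D. Pfister, ``A single-letter upper bound on the feedback capacity of unifilar finite-state channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~3, 2017.

\bibitem{MS} B.~H. Marcus and P.~H. Siegel, ``On codes with spectral nulls at rational submultiples of the symbol frequency,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~4, 1987.

\bibitem{KS} R.~Karabed and P.~H. Siegel, ``Matched spectral-null codes for partial-response channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~3, 1991.

\bibitem{Hautus} M.~L.~J. Hautus, ``Controllability and observability conditions of linear autonomous systems,'' \emph{Indag. Math.}, vol.~31, 1969.

\bibitem{Wonham} W.~M. Wonham, ``On pole assignment in multi-input controllable linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~12, no.~6, 1967.

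\bibitem{Trapdoor} H.~H. Permuter, P.~Cuff, B.~Van Roy, and T.~Weissman, ``Capacity of the trapdoor channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7, 2008.

\bibitem{Gilbert} E.~J. Gilbert, ``On the identifiability problem for functions of finite Markov chains,'' \emph{Ann. Math. Statist.}, vol.~30, no.~3, 1959.

\bibitem{Horstein} M.~Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~9, no.~3, 1963.

\bibitem{SF} O.~Shayevitz and M.~Feder, ``Optimal feedback communication via posterior matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

\bibitem{LEG} C.~T. Li and A.~El Gamal, ``An efficient feedback coding scheme with low error probability for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~6, 2015.

\bibitem{BT} M.~Bastani Parizi and E.~Telatar, ``On channel resolvability in presence of feedback,'' arXiv:1607.02298, 2016.

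\bibitem{Vlasiou} M.~Vlasiou, ``A non-increasing Lindley-type equation,'' \emph{Queueing Systems}, vol.~56, 2007.

\end{thebibliography}

\end{document}
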